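# On the Number of Quadratic Lyapunov Functions Needed for Compatibility with Ellipsoidal Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programs that combine a control Lyapunov function (CLF) with control barrier functions can create stable equilibrium points on the obstacles. Reis and Aguiar remove them by assigning to each of $N$ ellipsoidal obstacles its own *compatible* quadratic CLF. We determine how far this number of CLFs can be reduced, for driftless full-rank systems and for fully actuated linear systems with state matrix $-\sigma I$, $\sigma>0$. In dimension $n\ge2$, the worst case over $N$ disjoint ellipsoids not containing the goal is exactly $\lceil N/(n-1)\rceil$. Suppose instead that the number of obstacles is unrestricted, but each has axis ratio at most $\kappa$ and must be dilated by a factor of at least $\rho>1$ to reach the goal. Then the worst case differs from $\pi\kappa/(2\rho)$ by less than $2$, in every dimension. We find it exactly for all $\kappa$ outside a set of finite length, and to within one on that set. The upper bound comes from a list of CLFs fixed before the obstacles are known. The lower bound uses obstacles of geometrically growing size and Fejes Tóth's zone theorem.

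## 1 Introduction

A safety-critical controller has to bring the state to a goal while keeping it out of an unsafe region. A common design, introduced in [1], encodes the first task by a control Lyapunov function (CLF) and the second by control barrier functions (CBFs), and reconciles them in a quadratic program (QP). The resulting closed loop is safe, but it need not reach the goal.

In [12], it was shown that the QP can create asymptotically stable equilibrium points on the boundary of the safe set. The modified QP of [13] eliminates the undesirable interior equilibria and some of the boundary ones. For safety filters, undesirable equilibria and limit cycles were studied in [3, 8]. In particular, [3] shows that for a fully actuated planar linear system and one ellipse, the nominal controller can be chosen so that only a saddle remains.

The same geometric difficulty is known for navigation functions. In [4, 10], a single potential is shown to have no spurious minima when the obstacles are sufficiently curved. For ellipsoids, [10] gives an explicit bound on the eccentricity, and observes that the bound is tight when the long axis of the potential points at the obstacle. Flatter obstacles have been handled by changing the control law, through curvature corrections [6] or hybrid feedback [2].

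Reis and Aguiar [11] keep the QP and change the CLF. They call a CLF *compatible* with a barrier if the pair has no stable equilibrium other than the goal. For $N$ ellipsoids, they compute $N$ compatible quadratic CLFs, each from a nonconvex program, and steer the Hessian of the CLF towards the one that belongs to the active barrier. In their simulations, two of the three obstacles share a Hessian. This raises the question of how many different Hessians any version of the method must use. To our knowledge, the literature offers only the upper bound $N$ and conditions under which one Hessian is enough.

We answer this question for disjoint ellipsoids in $\mathbb R^n$, $n\ge2$. The plant is either driftless with full rank, or linear and fully actuated with state matrix $-\sigma I$. Our results are the following.

i) For axis ratio at most $\kappa$ and clearance at least $\rho>1$, we give an explicit threshold $\overline\kappa_k$ above which some finite set of obstacles defeats every choice of $k$ quadratic CLFs. For driftless systems, it also defeats $k$ smooth norms or homogeneous polynomials (Section 4).

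ii) Below an explicit threshold $\underline\kappa_k=\overline\kappa_k-O(k^{-3})$, we construct $k$ quadratic CLFs that serve all such obstacles. In the plane they are given in closed form (Section 5.2).

iii) We deduce that the worst-case number of CLFs is within $2$ of $\pi\kappa/(2\rho)$, and we determine it exactly outside the intervals $[\underline\kappa_k,\overline\kappa_k]$ (Section 5.3).

iv) For $N$ ellipsoids of arbitrary shape, we show that the worst case is exactly $\lceil N/(n-1)\rceil$. In the plane, therefore, the $N$ Hessians of [11] cannot be reduced in general (Section 5.3).

These results concern compatibility. We make no claim about the convergence of the adaptive law in [11].

## 2 Preliminaries

### 2.1 Notation

Matrix inequalities refer to the semidefinite order. For $Q>0$, we write $\|x\|_Q^2=x^{\mathsf T}Qx$, and $\|x\|$ is the Euclidean norm. The block diagonal matrix with blocks $X$ and $Y$ is $X\oplus Y$. For an integer $k\ge1$, we set $\theta_k=\pi/(2k)$.

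### 2.2 Zones on the Sphere

We use the equal-width case of Fejes Tóth's zone conjecture. It was proved by Jiang and Polyanskii [5], and by another method by Ortega-Moreno [9, Theorem 1.3].

**Theorem 1 (Zone Theorem [5, 9]).** *For any unit vectors $v_1,\dots,v_k\in\mathbb R^n$, there is a unit vector $a$ such that $|a^{\mathsf T}v_j|\ge\sin\theta_k$ for all $j$.*

### 2.3 The CLF-CBF Controller

Consider the system
$$\dot x=f(x)+g(x)u,\qquad f(x)=-\sigma x,\tag{1}$$
with $x\in\mathbb R^n$, $n\geq2$, and with the goal at the origin.

**Assumption 2 (Plant).** The map $g$ is locally Lipschitz and $G=gg^{\mathsf T}>0$ everywhere. Either $\sigma=0$, or $\sigma>0$ and $g$ is constant.

This covers the driftless class of [11] and the linear plant of its first example. An *obstacle* is a closed ellipsoid $\{h\le0\}$, where
$$h(x)=\tfrac12\big(\|x-c\|_Q^2-1\big),\qquad Q>0.\tag{2}$$
Its *axis ratio* is $\sqrt{\lambda_{\max}(Q)/\lambda_{\min}(Q)}$. Its *clearance* is $\|c\|_Q$, the factor by which it must be dilated about its center to touch the goal. For $\kappa\ge1$ and $\rho>1$, let $\mathcal E_n(\kappa,\rho)$ be the set of obstacles with axis ratio at most $\kappa$ and clearance at least $\rho$.

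**Assumption 3 (Obstacles).** There are finitely many obstacles, they are pairwise disjoint, and none contains the origin.

We call such a family a *world*. Its safe set is $\mathcal C=\{x:h_i(x)\ge0\text{ for all }i\}$. The CLF $V$ is continuous, positive definite, and $C^1$ away from the origin. The controller is
$$\begin{aligned}(u^\star,\delta^\star)=\operatorname*{argmin}_{u,\delta}\ &\tfrac12\|u\|^2+\tfrac12p\delta^2\\ \text{s.t. }\ &L_fV+L_gV\,u+\gamma(V)\le\delta,\\ &L_fh_i+L_gh_i\,u\ge-\alpha(h_i)\quad\text{for all }i,\end{aligned}\tag{3}$$
with $u^\star(0)=0$. Here $p>0$, $\gamma$ is of class $\mathcal K$, and $\alpha$ is a locally Lipschitz extended class $\mathcal K_\infty$ function.

At most one $h_i$ vanishes at any point, and $G>0$, so (3) is strictly feasible on $\mathcal C\setminus\{0\}$. Hence $u^\star$ is continuous near this set. The barrier constraints make $\mathcal C$ forward invariant. Equilibria and their stability are understood relative to $\mathcal C$, and our statements about trajectories hold for every solution.

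**Definition 4 (Potential).** Let $\overline V(x)=\int_0^{V(x)}\gamma(s)\,ds$ be the transformed CLF of [11]. The *potential* of $V$ is
$$\Psi(x)=p\overline V(x)+\tfrac\sigma2\,x^{\mathsf T}G^{-1}x.$$

(i) As in [11], $V$ is *quadratic* if $\overline V=\frac12x^{\mathsf T}H_{\overline V}x$ with $H_{\overline V}>0$. Then $\Psi=\frac12x^{\mathsf T}Hx$, and we call $H=pH_{\overline V}+\sigma G^{-1}$ the *matrix* of $V$.

(ii) $V$ is *norm-like* if $\Psi$ is a strictly increasing function of a continuous positive definite $W$ with $W(tx)=|t|W(x)$ for all real $t$. We normalize $\min_{\|x\|=1}W(x)=1$, and call a unit vector $v$ with $W(v)=1$ a *long axis* of $V$.

Every positive definite matrix has a positive multiple that is the matrix of a quadratic CLF. Quadratic CLFs are norm-like. When $\sigma=0$, so are all smooth norms and all positive definite homogeneous polynomials, convex or not.

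**Definition 5 (Compatibility [11] and Libraries).** A CLF is *compatible* with an obstacle if the closed loop, with only that barrier in (3), has no stable equilibrium other than the origin. A *library* for a world is a set of quadratic CLFs such that each obstacle is compatible with at least one of them. We write $\chi$ for the least size of a library, and $K_n(\kappa,\rho)$ for the supremum of $\chi$ over all worlds with obstacles in $\mathcal E_n(\kappa,\rho)$.

The target Hessians in [11] form a library. Thus $\chi$ is a lower bound on the number of distinct targets, however they are computed.

## 3 Stability of Equilibrium Points

In this section, we reduce compatibility to a question about the potential. The equilibrium equation and the curvature condition below appear in [11, 12], and the algebra is that of local minimizers in trust-region problems [7]. We give direct proofs because degenerate equilibria must also be covered.

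**Lemma 6 (Descent).** *Under Assumptions 2–3, $\dot\Psi\le0$ on $\mathcal C\setminus\{0\}$, with equality exactly at the equilibria. At each of these, $\nabla\Psi=\sum_i\lambda_i\nabla h_i$, with $\lambda_i\ge0$ and $\lambda_ih_i=0$.*

**Proof.** Write $\gamma$ for $\gamma(V(x))$, and let $u_0=\sigma g^{\mathsf T}G^{-1}x$, so that $\dot x=g(u^\star-u_0)$. The pair $(u_0,\gamma)$ is feasible on $\mathcal C$. By optimality,
$$u^{\star\mathsf T}(u^\star-u_0)+p\delta^\star(\delta^\star-\gamma)\le0.$$
The CLF constraint gives $\dot V\le\delta^\star-\gamma$. Therefore
$$\dot\Psi\le u_0^{\mathsf T}(u^\star-u_0)+p\gamma(\delta^\star-\gamma)\le-\|u^\star-u_0\|^2-p(\delta^\star-\gamma)^2.$$
This proves the first claim, and shows that $(u^\star,\delta^\star)=(u_0,\gamma)$ at an equilibrium. There, the KKT conditions read
$$u_0+p\gamma\,g^{\mathsf T}\nabla V=\sum_i\lambda_ig^{\mathsf T}\nabla h_i,\qquad\lambda_i\alpha(h_i)=0.$$
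Since $g^{\mathsf T}$ is injective, the second claim follows. $\square$

**Definition 7 (Blocking Point).** A point $x$ is a *blocking point* of a matrix $H>0$ and an obstacle (2) if $h(x)=0$ and, for some $\lambda>0$,
$$Hx=\lambda\nabla h(x),\qquad\tau^{\mathsf T}(H-\lambda Q)\tau\ge0\quad\text{for all }\tau\perp\nabla h(x).\tag{4}$$

This notion is invariant under linear changes of coordinates. It is also unchanged if $H$, or $h$ together with its Hessian $Q$, is multiplied by a positive constant.

**Lemma 8 (Stability).** *Under Assumptions 2–3, let $V$ be quadratic with matrix $H$.*

*(i) Every stable equilibrium $x_e\ne0$ is a blocking point of $H$ and one of the obstacles.*

*(ii) Every local minimizer $x_e\ne0$ of $\Psi$ on $\mathcal C$ is an asymptotically stable equilibrium.*

**Proof.** Let $x_e\ne0$ be an equilibrium. By Lemma 6, it lies on the boundary of one obstacle, and $Hx_e=\lambda\nabla h(x_e)$ with $\lambda>0$. Expanding $\Psi-\lambda h$ at $x_e$ gives
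$$\Psi(x)-\Psi(x_e)=\lambda h(x)+\tfrac12(x-x_e)^{\mathsf T}(H-\lambda Q)(x-x_e).\tag{5}$$

We have $(\lambda Q-H)(x_e-c)=Hc$. So either $\det(\lambda Q-H)=0$, or the Q-function $q(\lambda)=\|(\lambda Q-H)^{-1}Hc\|_Q^2$ of [11] equals $1$. As $q$ is rational and vanishes at infinity, only finitely many multipliers occur.

Since $\lambda=\|Hx_e\|/\|\nabla h(x_e)\|$, all equilibria in a small closed ball $\mathcal B$ around $x_e$ have the same multiplier. They differ from $x_e$ by vectors in $\ker(H-\lambda Q)$. By (5), they all have potential $\Psi(x_e)$.

**Part (i).** If the inequality in (4) fails, then (5) gives boundary points $x'$ arbitrarily close to $x_e$ with $\Psi(x')<\Psi(x_e)$. The compact set $\mathcal B\cap\mathcal C\cap\{\Psi\le\Psi(x')\}$ contains no equilibrium, so $\dot\Psi$ is bounded above on it by a negative constant. Every solution from $x'$ therefore leaves $\mathcal B$, and $x_e$ is unstable.

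**Part (ii).** By Lemma 6 and the invariance of $\mathcal C$, a local minimizer $x_e$ is an equilibrium. Suppose that it is not an isolated one. Then a limit of chord directions gives a unit vector $\tau\perp\nabla h(x_e)$ with $(H-\lambda Q)\tau=0$.

Setting $x=0$ in (5) shows that $x_e^{\mathsf T}(H-\lambda Q)x_e<0$. Hence $d=\tau+\varepsilon x_e$ satisfies $d^{\mathsf T}(H-\lambda Q)d<0$ for every $\varepsilon>0$. Since $x_e^{\mathsf T}\nabla h(x_e)>0$, the line $x_e+\mathbb Rd$ meets $\{h=0\}$ at a second point, at distance $O(\varepsilon)$. By (5), that point has smaller potential, which is a contradiction.

Thus $x_e$ is an isolated equilibrium, and consequently a strict local minimizer. By Lemma 6, $\Psi-\Psi(x_e)$ is a strict Lyapunov function near it. $\square$

## 4 Lower Bounds on the Number of CLFs

We first construct an obstacle that defeats every norm-like CLF whose long axis lies outside a narrow zone of the sphere.

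**Definition 9 (Trap).** An obstacle of a world *traps* $V$ if the following holds whenever its barrier is included in (3), with or without the others. The safe set has a compact forward invariant subset that has nonempty interior, excludes the origin, and contains a local minimizer of $\Psi$ on the safe set.

A trapped CLF fails to reach the goal from an open set of initial states. By Lemma 8(ii), a trapped quadratic CLF is not compatible with the obstacle.

Fix $\kappa,\rho>1$. For a unit vector $a$, let $\mathcal O(a)$ be the spheroid with center $\rho a$, semi-axis $1$ along $a$, and all other semi-axes equal to $\kappa$. It belongs to $\mathcal E_n(\kappa,\rho)$. Set
$$D=\kappa^2-1,\qquad\zeta=\frac{\kappa^2\rho}{D},\qquad R=\kappa\sqrt{1+\frac{\rho^2}{D}}.$$
Completing the square in the barrier of $\mathcal O(a)$ gives
$$2\kappa^2h(x)=\|x\|^2+D\,(a^{\mathsf T}x-\zeta)^2-R^2.\tag{6}$$
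In particular, $\mathcal O(a)$ lies in the shell $\rho-1\le\|x\|\le R$.

Fix $L>R/(\rho-1)$. For unit vectors $a_1,\dots,a_N$, the dilates $L^{i-1}\mathcal O(a_i)$ about the origin lie in disjoint shells. They form a world in $\mathcal E_n(\kappa,\rho)$, which we call the *nested world* of $a_1,\dots,a_N$.

**Lemma 10 (Trapping Condition).** *Under Assumption 2, the $i$-th obstacle of a nested world traps every norm-like CLF that has a long axis $v$ with*
$$|a_i^{\mathsf T}v|>\frac\zeta R=\frac{\kappa\rho}{\sqrt{D(D+\rho^2)}}.\tag{7}$$

**Proof.** The construction below commutes with dilations, so we give it for $\mathcal O(a)$, where $a=a_i$. Since $W$ is even, we may assume that $a^{\mathsf T}v>\zeta/R$. By (6), $h(Rv)>0$. Choose $t<r<R$, with $t$ so close to $R$ that $h(tv)>0$ and $t\,a^{\mathsf T}v>\zeta$. Define
$$\mathcal T=\{x:\ h(x)\ge0,\ W(x)\le r,\ a^{\mathsf T}x\ge\zeta\}.$$

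Since $W(x)\ge\|x\|$ and $\zeta>\rho$, this set is compact and lies in the shell of the obstacle. It therefore meets neither the origin nor any other obstacle. It contains $tv$ in its interior.

If $W(x)\le r$ and $a^{\mathsf T}x=\zeta$, then $\|x\|<R$, and (6) gives $h(x)<0$. A solution starting in $\mathcal T$ keeps $h\ge0$ and, by Lemma 6, $W\le r$. So it never reaches the hyperplane $a^{\mathsf T}x=\zeta$, and $\mathcal T$ is forward invariant.

Finally, a minimizer of $W$ on $\mathcal T$ satisfies $W\le t<r$ and $a^{\mathsf T}x>\zeta$. It is therefore a local minimizer of $\Psi$ on the safe set. $\square$

Condition (7) involves only the long axis of the CLF. No other feature of its shape, and no choice of $p$, $\gamma$ or $\alpha$, can compensate for it.

**Theorem 11 (Lower Bound).** *Under Assumption 2, let $\rho>1$ and $k\ge1$. Let $\overline\kappa_k$ be the unique positive root of*
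$$(\kappa^2-1)^2=\rho^2\,(1+\kappa^2\cot^2\theta_k).\tag{8}$$
*If $\kappa>\overline\kappa_k$, there is a world in $\mathcal E_n(\kappa,\rho)$ in which any $k$ norm-like CLFs are all trapped by one common obstacle. In particular, $K_n(\kappa,\rho)>k$.*

**Proof.** The difference of the two sides of (8) is a monic quadratic in $\kappa^2$ that is negative at $0$ and at $1$. So $\overline\kappa_k$ is well defined and exceeds $1$. For $\kappa>\overline\kappa_k$,
$$\frac{R^2}{\zeta^2}-1=\frac{D^2-\rho^2}{\kappa^2\rho^2}>\cot^2\theta_k,$$
so $\varepsilon=\sin\theta_k-\zeta/R$ is positive. Choose finitely many unit vectors $a_i$ such that every unit vector is at distance less than $\varepsilon$ from one of them, and take their nested world.

Let $v_1,\dots,v_k$ be long axes of $k$ norm-like CLFs. Take $a$ from Theorem 1, and $a_i$ with $\|a_i-a\|<\varepsilon$. Then $|a_i^{\mathsf T}v_j|>\zeta/R$ for every $j$, and Lemma 10 applies. $\square$

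## 5 Compatible CLF Libraries

Our objective in this section is to match Theorem 11. Its proof uses only spheroids that face the goal squarely, whereas a library has to handle every orientation.

### 5.1 A Planar Compatibility Test

**Lemma 12 (Planar Test).** *Consider an ellipse (2) in $\mathbb R^2$ with clearance at least $\rho>1$, and let $S=Q^{-1}$. Let $H>0$. Suppose that, in some linear coordinates,*
$$S_{12}=c_1c_2,\qquad S_{11}>c_1^2,\tag{9}$$
$$\frac{|H_{12}|}{\sqrt{\det H}}<\rho,\qquad\frac{H_{22}}{\sqrt{\det H}}\ge\frac{S_{11}}{\sqrt{\det S}}.\tag{10}$$
*Then $H$ and the ellipse have no blocking point.*

**Proof.** The hypotheses are preserved by scaling $H$, and by scaling or reflecting either coordinate. So we may assume that $S_{11}=\det S=\det H=1$ and $c_2\ge0$. Write
$$\xi=c_1,\quad\omega=\sqrt{1-\xi^2}\in(0,1],\quad b=S_{12}=\xi c_2,\quad P=H_{22},\quad s=-H_{12}.$$
Then $P\ge1$ and $|s|<\rho$, and for every $z\in\mathbb R^2$,
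$$\|z\|_Q^2=z_1^2+(z_2-bz_1)^2,\qquad P\,z^{\mathsf T}Hz=z_1^2+(Pz_2-sz_1)^2.$$
The clearance bound gives $\omega^4c_2^2\ge\rho^2-\xi^2\ge\rho^2\omega^2$, that is,
$$\omega c_2\ge\rho.\tag{11}$$

Suppose that $x$ is a blocking point with multiplier $\lambda$. Set
$$y=x_1-\xi,\qquad w=x_2-c_2-by,\qquad\ell=1+\xi y.$$
Then $y^2+w^2=1$, $\nabla h(x)=(y-bw,\,w)$ and $x_2=c_2\ell+w$. Moreover,
$$x_1^2+\omega^2w^2=\ell^2,\qquad\ell\ge1-|\xi|>0.\tag{12}$$

The second row of $Hx=\lambda\nabla h$ is $Px_2-sx_1=\lambda w$, or
$$Pc_2\ell=sx_1+(\lambda-P)w.\tag{13}$$
The identity $x^{\mathsf T}Hx=\lambda x^{\mathsf T}\nabla h$ then becomes
$$x_1^2+\lambda^2w^2=P\lambda\,(\ell+\omega^2c_2w).\tag{14}$$

Let $\tau$ be $\nabla h(x)$ rotated by a right angle. Since $\det H=\det Q=1$, we have $\tau^{\mathsf T}H\tau=\nabla h^{\mathsf T}H^{-1}\nabla h=x^{\mathsf T}Hx/\lambda^2$ and $\tau^{\mathsf T}Q\tau=\nabla h^{\mathsf T}S\nabla h=1$. Thus (4) gives
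$$x_1^2+\lambda^2w^2\ge P\lambda^3.\tag{15}$$

By (11) and (12), $Pc_2\ell\ge\rho\ell>sx_1$. So (13) implies that $(\lambda-P)w>0$. Applying the Cauchy–Schwarz inequality to (13), and using (12), we also get $P^2c_2^2\le s^2+(\lambda-P)^2/\omega^2$. Together with (11), this yields
$$(\lambda-P)^2\ge\rho^2(P^2-\omega^2)\ge P^2-\omega^2\ge\xi^2.\tag{16}$$

**Case 1:** $w>0$ and $\lambda>P$. Then $\lambda>1$, and $\lambda-1\ge|\xi|$ by (16). By the Cauchy–Schwarz inequality,
$$x_1^2=(y+\xi)^2\le\lambda^2y^2+\frac{\lambda^2\xi^2}{\lambda^2-1}.$$
Hence
$$x_1^2+\lambda^2w^2\le\lambda^2\Big(1+\frac{\lambda-1}{\lambda+1}\Big)=\frac{2\lambda^3}{\lambda+1}<\lambda^3,$$
which contradicts (15).

**Case 2:** $w<0$ and $\lambda<P$. By (16), $\lambda\le P-\sqrt{P^2-\omega^2}$, so
$$P\lambda\le\frac{\omega^2}{1+\sqrt{1-\omega^2/P^2}}\le\frac{\omega^2}{1+|\xi|}=1-|\xi|\le\ell.$$
We have $\omega c_2\ge1$ by (11), and $\ell\ge\omega|w|$ by (12). So (14) gives
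$$x_1^2<P\lambda\,(\ell-\omega|w|)\le(\ell+\omega|w|)(\ell-\omega|w|)=x_1^2,$$
which is again a contradiction. $\square$

In orthonormal coordinates, (9) says that the second axis bisects the angle under which the ellipse is seen from the goal. To apply the test in higher dimensions, we take planar sections.

**Lemma 13 (Sections).** *Suppose that a two-dimensional subspace $\Pi$ meets the interior of an obstacle in $\mathcal E_n(\kappa,\rho)$. Then the section belongs to $\mathcal E_2(\kappa,\rho)$. Its center $\hat c$ is the $Q$-orthogonal projection of $c$ onto $\Pi$, and its barrier is a positive multiple of $h|_\Pi$.*

**Proof.** Let $d=\|c-\hat c\|_Q$. On $\Pi$, we have $2h(x)=\|x-\hat c\|_Q^2-(1-d^2)$, so $d<1$. Restricting $Q$ to $\Pi$ does not increase its condition number. The squared clearance of the section is $(\|c\|_Q^2-d^2)/(1-d^2)$, which is at least $\|c\|_Q^2$. $\square$

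### 5.2 An Obstacle-Independent Library

Define $\underline\kappa_1=\sqrt{1+\rho}$ and
$$\underline\kappa_k=\rho\cot\frac\pi k+\sqrt{1+\frac{\rho^2}{\sin^2(\pi/k)}},\qquad k\ge2.\tag{17}$$
For $k\ge2$ and $j=1,\dots,k$, let $v_j=(\cos(j\pi/k),\,\sin(j\pi/k))$ and
$$\hat H_j=\mu I_2-(\mu-\mu^{-1})\,v_jv_j^{\mathsf T},\qquad\mu=\frac{\kappa+\sqrt{\kappa^2-\sin^2(\pi/k)}}{2\cos^2\theta_k}\ge1.\tag{18}$$
These matrices are $k$ equally spaced rotations of a single matrix with determinant one.

**Theorem 14 (Universal Library).** *Under Assumption 2, let $\rho>1$ and $1\le\kappa<\underline\kappa_k$. Then there are $k$ quadratic CLFs such that every obstacle in $\mathcal E_n(\kappa,\rho)$ is compatible with one of them. In particular, $K_n(\kappa,\rho)\le k$.*

*Up to positive factors, their matrices can be taken to be $I_n$ if $k=1$, and $H_j=\hat H_j\oplus MI_{n-2}$ if $k\ge2$. Here $M$ is any sufficiently large number, depending only on $n$, $k$, $\kappa$ and $\rho$.*

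**Proof.** By Lemma 8(i), it suffices to show that for each obstacle, one of the matrices has no blocking point.

**Case 1:** $k=1$. At a blocking point of $I_n$, (4) gives $\lambda\le1/\lambda_{\min}(Q)$ and $c=(\lambda Q-I_n)(x-c)$. The matrix $\lambda Q-I_n$ commutes with $Q$, and its spectrum lies in $(-1,\kappa^2-1]$. Hence $\|c\|_Q\le\max\{1,\kappa^2-1\}<\rho$, which is impossible.

**Case 2:** $k\ge2$ and $n=2$. The matrix $S-cc^{\mathsf T}$ has determinant $(1-\|c\|_Q^2)\det S<0$. Use its orthonormal eigenvectors as axes, with the positive eigenvalue first. Then (9) holds, and $S_{11}/\sqrt{\det S}\le\kappa$.

Some line $\mathbb Rv_j$ makes an angle $\phi\le\theta_k\le\pi/4$ with the first axis. Let $B=(\mu-\mu^{-1})/2$. In these coordinates,
$$[\hat H_j]_{22}=\sqrt{1+B^2}+B\cos2\phi,\qquad\big|[\hat H_j]_{12}\big|=B\sin2\phi.$$
The number $\mu$ in (18) solves $\mu\cos^2\theta_k+\mu^{-1}\sin^2\theta_k=\kappa$. Equivalently,
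$$\sqrt{1+B^2}+B\cos2\theta_k=\kappa.\tag{19}$$
Thus $[\hat H_j]_{22}\ge\kappa$. The left side of (19) increases with $B\ge0$, and equals $\underline\kappa_k$ at $B=\rho/\sin2\theta_k$. Since $\kappa<\underline\kappa_k$, it follows that $B\sin2\phi\le B\sin2\theta_k<\rho$. So (10) holds, and Lemma 12 applies.

**Case 3:** $k\ge2$ and $n\ge3$. Let $\Pi=\mathbb R^2\times\{0\}$. Suppose that, along a sequence $M\to\infty$, there are obstacles in $\mathcal E_n(\kappa,\rho)$ that have a blocking point $x^j$, with multiplier $\lambda_j$, for every $H_j$. After a dilation about the origin, $I_n\le Q\le\kappa^2I_n$. Then $\|x^j-c\|\le1$ and $\|\nabla h(x^j)\|\le\kappa$.

Some unit vector of $\Pi$ is orthogonal to $\nabla h(x^j)$, so (4) gives $\lambda_j\le\mu$. By the equation in (4), the component of $x^j$ in $\Pi$ has norm at most $\mu^2\kappa$, and the orthogonal component has norm at most $\mu\kappa/M$. We may therefore pass to a subsequence along which $Q$, $c$, and all the $x^j$ and $\lambda_j$ converge.

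The limit obstacle belongs to $\mathcal E_n(\kappa,\rho)$. Each limit point $x^j$ lies in $\Pi$ and satisfies $h(x^j)=0$, so it is nonzero because $\rho>1$. With $\hat h=h|_\Pi$, we have $\hat H_jx^j=\lambda_j\nabla\hat h(x^j)$. Hence $\lambda_j>0$ and $\nabla\hat h(x^j)\ne0$. In particular, $\Pi$ meets the interior of the limit obstacle.

Along the sequence, the inequality in (4) holds for the vector obtained by projecting $\nabla h(x^j)$ onto $\Pi$ and rotating it there by a right angle. It therefore holds in the limit. So the section has a blocking point for every $\hat H_j$. By Lemma 13, this contradicts Case 2. $\square$

In the plane, the proof also says which CLF to use for a given obstacle. It is the one whose long axis is closest to the eigenvector of $Q^{-1}-cc^{\mathsf T}$ with positive eigenvalue, so no nonconvex program has to be solved. For $n\ge3$, we have not estimated $M$. Case 1 is a variant of the eccentricity condition in [10, Theorem 3], and is included for completeness.

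### 5.3 Worst-Case Library Size

**Theorem 15 (Bounded Axis Ratio).** *Under Assumptions 2–3, the following hold for every $n\ge2$ and $\rho>1$.*

*(i) For all $\kappa\ge1$,*
$$\Big|K_n(\kappa,\rho)-\frac{\pi\kappa}{2\rho}\Big|<2.$$

*(ii) For all $k\ge1$, we have $\underline\kappa_k\le\overline\kappa_k<\underline\kappa_{k+1}$, and*
$$K_n(\kappa,\rho)=\begin{cases}1&\text{if }1\le\kappa<\underline\kappa_1,\\ k\text{ or }k+1&\text{if }\underline\kappa_k\le\kappa\le\overline\kappa_k,\\ k+1&\text{if }\overline\kappa_k<\kappa<\underline\kappa_{k+1}.\end{cases}$$

*(iii) We have $\overline\kappa_1=\underline\kappa_1$, and $\overline\kappa_k-\underline\kappa_k\le\frac{3}{2\rho}\tan^3\theta_k$ for $k\ge2$. So (ii) determines $K_n$ exactly outside a set of finite total length.*

**Proof.** The function $k\mapsto\cot(\pi/(2k))$ vanishes at $k=1$ and has derivative at least $2/\pi$. Hence
$$\cot\theta_{k+1}-\cot\theta_k\ge\frac2\pi,\qquad\frac{2(k-1)}\pi\le\cot\theta_k<\frac{2k}\pi.\tag{20}$$

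For $k\ge2$, put $t_k=\tan\theta_k$ and $A_k=\rho/t_k$. Let $F(\kappa)=\kappa-1/\kappa$. Equations (8) and (17) give
$$F(\overline\kappa_k)^2=A_k^2+\rho^2/\overline\kappa_k^{\,2},\qquad(\underline\kappa_k-A_k)(\underline\kappa_k+\rho t_k)=1.$$
Both thresholds therefore exceed $A_k$. The second identity also gives
$$F(\underline\kappa_k)=A_k-\frac{\rho t_k}{\underline\kappa_k(\underline\kappa_k+\rho t_k)}.$$
It follows that
$$A_k-\frac{t_k^3}\rho\le F(\underline\kappa_k)<A_k<F(\overline\kappa_k)\le A_k+\frac{t_k^3}{2\rho}.\tag{21}$$
Since $F'\ge1$, this proves (iii) and $\underline\kappa_k\le\overline\kappa_k$ for $k\ge2$. For $k=1$, (8) gives $\overline\kappa_1=\sqrt{1+\rho}$.

Next, $\overline\kappa_1<\sqrt{1+\rho^2}=\underline\kappa_2$. For $k\ge2$, by (21) and $\rho>1$, the inequality $\overline\kappa_k<\underline\kappa_{k+1}$ follows from
$$\cot\theta_{k+1}-\cot\theta_k>\tfrac12t_k^3+t_{k+1}^3.$$
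For $k=2$, this reads $\sqrt3-1>\frac12+3^{-3/2}$, which is true. For $k\ge3$, the right side is at most $\frac32\cdot3^{-3/2}<2/\pi$, and (20) applies. Theorems 11 and 14 now give (ii).

For the upper bound in (i), take $k=\lceil\pi\kappa/(2\rho)\rceil+1$. By (20), $\kappa\le A_k<\underline\kappa_k$, so $K_n\le k<\pi\kappa/(2\rho)+2$.

For the lower bound, take $k=K_n(\kappa,\rho)$. Theorem 11 forces $\kappa\le\overline\kappa_k$. By (8) and (20),
$$\overline\kappa_k^{\,2}=\rho^2\cot^2\theta_k+2+\frac{\rho^2-1}{\overline\kappa_k^{\,2}}\le\rho^2(\cot^2\theta_k+2)<\frac{4\rho^2(k+2)^2}{\pi^2}.$$
Hence $k>\pi\kappa/(2\rho)-2$. $\square$

The dimension plays no role in Theorem 15. It does matter when the number of obstacles is fixed and their shape is free.

**Theorem 16 (Fixed Number of Obstacles).** *Under Assumptions 2–3, the maximum of $\chi$ over worlds of $N$ ellipsoids in $\mathbb R^n$ is $\lceil N/(n-1)\rceil$. For every $\rho>1$, the maximum is attained by a world of obstacles with clearance $\rho$ in which each norm-like CLF is trapped by all but at most $n-1$ obstacles.*

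**Proof.** **Upper bound.** It suffices to find one CLF for any group of at most $n-1$ obstacles. Let $\kappa$ bound their axis ratios. Choose a unit vector $e$ orthogonal to all the vectors $Q_ic_i$ of the group, and set
$$H=I_n-(1-\kappa^{-2})\,ee^{\mathsf T}.$$

Suppose that $H$ has a blocking point $x$ on an obstacle $(Q,c)$ of the group. Since $2h(te)=t^2\|e\|_Q^2+\|c\|_Q^2-1>0$ for all $t$, the vectors $e$ and $x$ span a plane $\Pi$. Since $x^{\mathsf T}\nabla h(x)>0$, this plane meets the interior of the obstacle. Then $x$ is a blocking point of $H|_\Pi$ and the section.

By Lemma 13, the center $\hat c$ of the section is nonzero and satisfies $e^{\mathsf T}Q\hat c=0$. So it is a multiple of $d=a+\beta e$, where $a\in\Pi$ is a unit vector orthogonal to $e$ and $\beta\in\mathbb R$. In the basis $(e,d)$, the section has a diagonal matrix $S$, and the first coordinate of its center is zero. Thus (9) holds.

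Since $e^{\mathsf T}Qd=0$,
$$\beta^2+\frac{\|d\|_Q^2}{\|e\|_Q^2}=\frac{\|a\|_Q^2}{\|e\|_Q^2}\le\kappa^2.$$
Hence $|\beta|<\kappa$ and $S_{11}/\sqrt{\det S}=\|d\|_Q/\|e\|_Q\le\kappa$. In the same basis,
$$H|_\Pi=\kappa^{-2}\begin{bmatrix}1&\beta\\ \beta&\kappa^2+\beta^2\end{bmatrix}.$$
The two quotients involving $H$ in (10) are therefore $|\beta|/\kappa<1$ and $\kappa+\beta^2/\kappa\ge\kappa$. This contradicts Lemma 12. By Lemma 8(i), a CLF whose matrix is a multiple of $H$ is compatible with the whole group.

**Lower bound.** If $N<n$, there is nothing to prove. Otherwise, choose unit vectors $a_1,\dots,a_N$, any $n$ of which are linearly independent. By compactness, there is $\varepsilon>0$ such that $\max_{i\in\mathcal I}|a_i^{\mathsf T}v|\ge\varepsilon$ for every unit vector $v$ and every set $\mathcal I$ of $n$ indices.

Take $\kappa$ so large that the right side of (7) is less than $\varepsilon$, and form the nested world. By Lemma 10, a norm-like CLF is trapped by at least one of any $n$ obstacles. Each member of a library thus serves at most $n-1$ of them. $\square$

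### 5.4 Numerical Examples

Table 1 evaluates (8) and (17). The columns for $\rho\to1$ describe obstacles that may come arbitrarily close to the goal. In that limit, $\overline\kappa_k=\sqrt{1+1/\sin^2\theta_k}$.

| $k$ | $\underline\kappa_k$, $\rho\to1$ | $\overline\kappa_k$, $\rho\to1$ | $\underline\kappa_k$, $\rho=2$ | $\overline\kappa_k$, $\rho=2$ |
|---|---|---|---|---|
| 1 | 1.414 | 1.414 | 1.732 | 1.732 |
| 2 | 1.414 | 1.732 | 2.236 | 2.542 |
| 3 | 2.105 | 2.236 | 3.671 | 3.770 |
| 4 | 2.732 | 2.798 | 5.000 | 5.043 |
| 5 | 3.350 | 3.387 | 6.299 | 6.322 |
| 10 | 6.465 | 6.470 | 12.704 | 12.707 |

*Table 1. Below $\underline\kappa_k$, $k$ CLFs always suffice. Above $\overline\kappa_k$, some world needs more.*

**Example 1.** Let $n=2$, $\kappa=4$ and $\rho=2$. Then $R\approx4.50$ and $\zeta/R=8/\sqrt{285}<1/2$. Take $L=5$, and let $a_1,a_2,a_3$ point at $0^\circ$, $60^\circ$ and $120^\circ$. The nested world consists of ellipses with centers $2a_1$, $10a_2$, $50a_3$ and semi-axes $(1,4)$, $(5,20)$, $(25,100)$. A unit vector $v$ satisfies $|a_i^{\mathsf T}v|<1/2$ for at most one $i$. By Lemma 10, no quadratic CLF is compatible with two of these ellipses, so $\chi=3$.

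**Example 2.** For the same $\kappa$ and $\rho$, Table 1 gives $\overline\kappa_3<4<\underline\kappa_4$. Hence $K_n(4,2)=4$ in every dimension $n\ge2$. In the plane, (18) gives four matrices with eigenvalues $\mu^{\pm1}$, where $\mu\approx4.65$, and with long axes $45^\circ$ apart. They serve every world in $\mathcal E_2(4,2)$, whatever the number of obstacles.

## 6 Conclusion

We have determined how far the assignment of one compatible quadratic CLF to each ellipsoid can be economized, for driftless full-rank systems and for fully actuated linear systems with state matrix $-\sigma I$. With $N$ disjoint obstacles, $\lceil N/(n-1)\rceil$ CLFs are sufficient and sometimes necessary. With axis ratio at most $\kappa$ and clearance at least $\rho$, the worst case is within $2$ of $\pi\kappa/(2\rho)$. Fixing the library before the obstacles are known adds at most one CLF to this worst case.

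Three questions remain open. We have not located the transition from $k$ to $k+1$ inside $[\underline\kappa_k,\overline\kappa_k]$. Our lower bounds use obstacles at many scales, and obstacles of comparable size may need fewer CLFs. Finally, for general linear plants the descent property of Lemma 6 need not hold, and the size of a smallest library is unknown to us.
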